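\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\ee}{\boldsymbol{e}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
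\numberwithin{equation}{section}

\begin{document}

\title{\sffamily A Direct Convergence Proof for the\\
Primal-Dual Method of Partial Inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Alghamdi, Alotaibi, Combettes, and Shahzad derived from Spingarn's
partial inverse a splitting algorithm for composite monotone inclusions
and their duals. We give a short, self-contained proof of their
convergence theorem, with the same relaxation parameters, errors, and
conclusions. Subtracting the updates in pairs removes the matrix inverse
from the algorithm, and the remaining recursion is controlled by one
inequality, which is the definition of monotonicity written out. No
partial inverse, projector, or earlier convergence theorem is used.
\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space. An operator $A\colon\HH\to 2^{\HH}$
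is monotone if $\scal{x-x'}{u-u'}\geq 0$ whenever $u\in Ax$ and
$u'\in Ax'$, and maximally monotone if, in addition, it has no proper
monotone extension. In the latter case, by Minty's theorem
\cite{Minty}, the relation
\begin{equation}
\label{e:J}
p=J_Az\quad\Leftrightarrow\quad z-p\in Ap
\end{equation}
defines a single-valued operator $J_A\colon\HH\to\HH$, the resolvent of
$A$. This note is about the following pair of inclusions.

\begin{problem}
\label{prob:1}
The data are two real Hilbert spaces $\HH$ and $\GG$, two maximally
monotone operators $A\colon\HH\to 2^{\HH}$ and $B\colon\GG\to 2^{\GG}$,
and a bounded linear operator $L\colon\HH\to\GG$. The primal problem is
to
\begin{equation}
\label{e:primal}
\text{find}\;\;x\in\HH\;\;\text{such that}\;\;0\in Ax+L^*BLx,
\end{equation}
and the dual problem is to
\begin{equation}
\label{e:dual}
\text{find}\;\;v\in\GG\;\;\text{such that}\;\;
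0\in-LA^{-1}(-L^*v)+B^{-1}v.
\end{equation}
\end{problem}

The main result of Alghamdi, Alotaibi, Combettes, and Shahzad
\cite[Theorem~3.2]{AACS} is the convergence of a relaxed, inexact
algorithm for Problem~\ref{prob:1} built from $J_A$, $J_B$, and
$Q=(\Id+L^*L)^{-1}$. Their proof is a chain of reductions. The
projectors onto the graph $V$ of $L$ and onto $V^\bot$ are computed, the
algorithm is recognized as Spingarn's method \cite{Spin} for $A\times B$
and $V$, and this method is recognized as the proximal point algorithm
for a partial inverse, whose convergence is quoted from \cite{Comb09}.
The survey \cite[Section~5.4.4]{Comb24} treats Spingarn's method in the
same way. The shortest alternative known to us is to regard that method,
following \cite{EB}, as a Douglas--Rachford iteration \cite{LM}. The
partial inverse is then traded for a composition of two reflections, but
one still needs the projector onto $V$ and an inexact
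Krasnosel'ski\u{\i}--Mann theorem \cite{Comb04}. Svaiter's streamlined
analysis of the Douglas--Rachford algorithm \cite{Svaiter} works with
primal-dual pairs, as we do, but covers only exact, unrelaxed
iterations.

Our aim is to show that these reductions can be dispensed with. The two
vectors which the algorithm computes by means of $Q$ add up to the
current primal iterate. Consequently, $Q$ cancels when the updates are
subtracted in pairs, and what is left is a recursion driven by the
residual of the Kuhn--Tucker conditions. The classical Fej\'er argument,
which we carry out in full, applies to this recursion as it stands. The
simplification thus lies in the passage from the algorithm to that
argument. The ideas we borrow are identified in Remarks~\ref{r:credit1}
and~\ref{r:credit2}.

The recursion is studied in Section~\ref{sec:2} and the theorem is
proved in Section~\ref{sec:3}. Section~\ref{sec:4} deals with the second
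algorithm of \cite{AACS}, and Section~\ref{sec:5} compares the proof
with the earlier ones.

\medskip
\noindent{\bfseries Notation.}
We write $\weakly$ for weak convergence, $\to$ for convergence in norm,
$\HH\oplus\GG$ for the Hilbert direct sum, and $\zer$ for the set of
zeros of an operator. Minty's theorem and the bounded invertibility of
$\Id+L^*L$ and $\Id+LL^*$ are needed to state the algorithms. The only
other result we use is that a bounded sequence in a Hilbert space has a
weak sequential cluster point, and converges weakly if it has just one;
see \cite{BC}.

\section{A residual iteration}
\label{sec:2}

In this section, $\KK$ is a real Hilbert space.

\begin{proposition}
\label{p:1}
Let $M\colon\KK\to\KK$ be a bounded linear operator such that
$\|M\xx\|\geq\|\xx\|$ for every $\xx\in\KK$, and let
$F\colon\KK\to\KK$ satisfy $\zer F\neq\varnothing$ and
\begin{equation}
\label{e:key}
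(\forall\xx,\xx'\in\KK)\quad
\|F\xx-F\xx'\|^2\leq\scal{M(\xx-\xx')}{F\xx-F\xx'}.
\end{equation}
Let $(\lambda_n)_{n\in\NN}$ in $\left]0,2\right[$ and
$(\ee_n)_{n\in\NN}$, $(\xx_n)_{n\in\NN}$ in $\KK$ be such that
$\sum_{n}\lambda_n(2-\lambda_n)=+\infty$,
$\sum_{n}\lambda_n\|\ee_n\|<+\infty$, and
\begin{equation}
\label{e:rec}
(\forall n\in\NN)\quad M\xx_{n+1}=M\xx_n-\lambda_n(F\xx_n-\ee_n).
\end{equation}
Then $F\xx_n\to 0$ and $(\xx_n)_{n\in\NN}$ has a weak limit, which lies
in $\zer F$.
\end{proposition}

\begin{proof}
Set $\ff_n=F\xx_n$ and $\varepsilon_n=\lambda_n\|\ee_n\|$. A sequence of
nonnegative numbers such that $\alpha_{n+1}\leq\alpha_n+\varepsilon_n$
converges, because $\alpha_n+\sum_{k\geq n}\varepsilon_k$ is
nonincreasing. We apply \eqref{e:key} to three pairs of points.

\emph{Two successive iterates.}
Upon squaring, \eqref{e:key} is seen to be equivalent to
$\|2(F\xx-F\xx')-M(\xx-\xx')\|\leq\|M(\xx-\xx')\|$. For the pair
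$(\xx_{n+1},\xx_n)$ this reads
\begin{equation}
\|2\ff_{n+1}-(2-\lambda_n)\ff_n-\lambda_n\ee_n\|
\leq\lambda_n\|\ff_n-\ee_n\|.
\end{equation}
By the triangle inequality, $\|\ff_{n+1}\|\leq\|\ff_n\|+\varepsilon_n$.
Hence $(\|\ff_n\|)_{n\in\NN}$ converges.

\emph{An iterate and a zero.}
Let $\xx\in\zer F$, and set $\delta_n=\|M(\xx_n-\xx)\|$ and
$\gamma_n=\|M(\xx_n-\xx)-\lambda_n\ff_n\|$. Then \eqref{e:key} gives
\begin{equation}
\lambda_n(2-\lambda_n)\|\ff_n\|^2
\leq 2\lambda_n\scal{M(\xx_n-\xx)}{\ff_n}-\lambda_n^2\|\ff_n\|^2
=\delta_n^2-\gamma_n^2.
\end{equation}
Thus $\gamma_n\leq\delta_n$, while
$\delta_{n+1}\leq\gamma_n+\varepsilon_n$ by \eqref{e:rec}. Therefore
$(\delta_n)_{n\in\NN}$ converges and, with $\mu=\sup_n\delta_n$,
\begin{equation}
\sum_{n\in\NN}\lambda_n(2-\lambda_n)\|\ff_n\|^2
\leq 2\mu\sum_{n\in\NN}(\delta_n-\gamma_n)
\leq 2\mu\sum_{n\in\NN}(\delta_n-\delta_{n+1}+\varepsilon_n)<+\infty.
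\end{equation}
Since $\sum_n\lambda_n(2-\lambda_n)=+\infty$, the limit of
$(\|\ff_n\|)_{n\in\NN}$ is $0$. Moreover, $(\xx_n)_{n\in\NN}$ is
bounded, since $\|\xx_n-\xx\|\leq\delta_n\leq\mu$.

\emph{An iterate and a cluster point.}
Now let $\xx$ be a weak sequential cluster point, say
$\xx_{k_n}\weakly\xx$. By \eqref{e:key},
\begin{equation}
\|\ff_{k_n}-F\xx\|^2\leq\scal{M(\xx_{k_n}-\xx)}{\ff_{k_n}-F\xx}\to 0,
\end{equation}
as the first factor tends weakly to $0$ and the second converges in
norm. Hence $F\xx=0$. If $\xx'$ is also such a cluster point, then
$\xx$ and $\xx'$ are both zeros of $F$, so that, by the preceding step,
\begin{equation}
\|M(\xx_n-\xx')\|^2-\|M(\xx_n-\xx)\|^2
=\scal{M(2\xx_n-\xx-\xx')}{M(\xx-\xx')}
\end{equation}
converges. Along the two subsequences, the right-hand side tends to
$\|M(\xx-\xx')\|^2$ and to $-\|M(\xx-\xx')\|^2$. Thus $\xx=\xx'$, and
$\xx_n\weakly\xx$.
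\end{proof}

\begin{remark}
\label{r:credit1}
For $M=\Id$, Proposition~\ref{p:1} is the Krasnosel'ski\u{\i}--Mann
theorem under Groetsch's condition \cite{Groetsch}, with errors as in
\cite{Comb01,Comb04}. The steps above are the classical ones, and the
last of them goes back to Browder \cite{Browder} and Opial \cite{Opial}.
Carrying $M$ along costs nothing and allows us to stay in the original
variables.
\end{remark}

\section{Convergence of the primal-dual method}
\label{sec:3}

We first attach operators $M$ and $F$ to Problem~\ref{prob:1}.

\begin{lemma}
\label{l:1}
In Problem~\ref{prob:1}, define on $\KK=\HH\oplus\GG$
\begin{equation}
\label{e:MF}
M(x,v)=(x+L^*v,\,Lx-v),\quad
F(x,v)=\big(x-J_A(x-L^*v),\,Lx-J_B(Lx+v)\big).
\end{equation}
Then $\|M\xx\|\geq\|\xx\|$ for every $\xx\in\KK$, \eqref{e:key} holds,
and
\begin{equation}
\label{e:KT}
\zer F=\big\{(x,v)\in\KK\;\big|\;-L^*v\in Ax\;\;\text{and}\;\;
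v\in BLx\big\}.
\end{equation}
\end{lemma}

\begin{proof}
The cross terms in $\|M(x,v)\|^2$ cancel, which leaves
$\|x\|^2+\|v\|^2+\|Lx\|^2+\|L^*v\|^2$ and proves the first claim. Next,
by \eqref{e:J},
\begin{equation}
\label{e:graph}
F(x,v)=(f,g)\quad\Leftrightarrow\quad
f-L^*v\in A(x-f)\;\;\text{and}\;\;g+v\in B(Lx-g).
\end{equation}
Taking $(f,g)=(0,0)$ gives \eqref{e:KT}. Finally, let $\xx,\xx'\in\KK$,
and write $\xx-\xx'=(x,v)$ and $F\xx-F\xx'=(f,g)$. We use
\eqref{e:graph} at $\xx$ and at $\xx'$, and add the monotonicity
inequalities of $A$ and $B$:
\begin{align}
0&\leq\scal{x-f}{f-L^*v}+\scal{Lx-g}{g+v}\nonumber\\
&=\scal{x+L^*v}{f}+\scal{Lx-v}{g}-\|f\|^2-\|g\|^2.
\label{e:mono}
\end{align}
This is \eqref{e:key}.
\end{proof}

We can now prove \cite[Theorem~3.2]{AACS}.

\begin{theorem}
\label{t:1}
Suppose that \eqref{e:primal} has a solution and write
$Q=(\Id+L^*L)^{-1}$. Take $(\lambda_n)_{n\in\NN}$ in
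$\left]0,2\right[$, $(a_n)_{n\in\NN}$ in $\HH$, and $(b_n)_{n\in\NN}$ in
$\GG$ with $\sum_n\lambda_n(2-\lambda_n)=+\infty$ and
$\sum_n\lambda_n\sqrt{\|a_n\|^2+\|b_n\|^2}<+\infty$. Starting from any
$(x_0,v_0)\in\HH\times\GG$, with $y_0=Lx_0$ and $u_0=-L^*v_0$, iterate
\begin{equation}
\label{e:alg}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{ll}
p_n=J_A(x_n+u_n)+a_n,& q_n=J_B(y_n+v_n)+b_n,\\
r_n=x_n+u_n-p_n,& s_n=y_n+v_n-q_n,\\
t_n=Q(r_n+L^*s_n),& w_n=Q(p_n+L^*q_n),\\
x_{n+1}=x_n-\lambda_nt_n,& y_{n+1}=y_n-\lambda_nLt_n,\\
u_{n+1}=u_n+\lambda_n(w_n-p_n),\quad& v_{n+1}=v_n+\lambda_n(Lw_n-q_n).
\end{array}
\right.
\end{equation}
Then, for some solution $\overline{x}$ to \eqref{e:primal} and some
solution $\overline{v}$ to \eqref{e:dual}:
\begin{enumerate}
\item
\label{t:i}
$x_n-w_n+Q(a_n+L^*b_n)\to 0$ and $y_n-Lw_n+LQ(a_n+L^*b_n)\to 0$.
\item
\label{t:ii}
$u_n-r_n+t_n-a_n+Q(a_n+L^*b_n)\to 0$ and
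$v_n-s_n+Lt_n-b_n+LQ(a_n+L^*b_n)\to 0$.
\item
\label{t:iii}
$-L^*\overline{v}\in A\overline{x}$ and
$\overline{v}\in BL\overline{x}$.
\item
\label{t:iv}
$x_n\weakly\overline{x}$ and $v_n\weakly\overline{v}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The definition of $w_n$ says that $w_n-p_n=-L^*(Lw_n-q_n)$. Hence, by
induction, $y_n=Lx_n$ and $u_n=-L^*v_n$ for every $n\in\NN$. It follows
that
\begin{equation}
\label{e:sum}
t_n+w_n=Q\big(x_n+u_n+L^*(y_n+v_n)\big)=Q(x_n+L^*Lx_n)=x_n.
\end{equation}
Let $M$ and $F$ be as in \eqref{e:MF}, and set $\xx_n=(x_n,v_n)$,
$\ee_n=(a_n,b_n)$, and $(f_n,g_n)=F\xx_n$. Then
\begin{equation}
\label{e:dict}
M\xx_n=(x_n-u_n,\,y_n-v_n)\quad\text{and}\quad
F\xx_n-\ee_n=(x_n-p_n,\,Lx_n-q_n).
\end{equation}
Subtracting the last row of \eqref{e:alg} from the row above it and
using \eqref{e:sum}, we obtain
\begin{equation}
M\xx_{n+1}=M\xx_n-\lambda_n\big(t_n+w_n-p_n,\,L(t_n+w_n)-q_n\big)
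=M\xx_n-\lambda_n(F\xx_n-\ee_n).
\end{equation}
If $x$ solves \eqref{e:primal}, there is $v\in BLx$ such that
$-L^*v\in Ax$, so $\zer F\neq\varnothing$. By Lemma~\ref{l:1} and
Proposition~\ref{p:1}, $(f_n,g_n)\to(0,0)$ and
$(x_n,v_n)\weakly(\overline{x},\overline{v})\in\zer F$.

\ref{t:i}\&\ref{t:ii}:
Set $h_n=Q(f_n+L^*g_n)$. By \eqref{e:dict} and \eqref{e:sum},
\begin{equation}
h_n=x_n-w_n+Q(a_n+L^*b_n)=t_n+Q(a_n+L^*b_n).
\end{equation}
Also, $u_n-r_n-a_n=-f_n$ and $v_n-s_n-b_n=-g_n$. The four sequences in
question are therefore $h_n$, $Lh_n$, $h_n-f_n$, and $Lh_n-g_n$, and
they tend to $0$.

\ref{t:iii}\&\ref{t:iv}:
We have proved \ref{t:iv}, and \ref{t:iii} follows from \eqref{e:KT}.
In turn, \ref{t:iii} gives
$0=-L^*\overline{v}+L^*\overline{v}\in
A\overline{x}+L^*BL\overline{x}$ and
$0=-L\overline{x}+L\overline{x}\in
-LA^{-1}(-L^*\overline{v})+B^{-1}\overline{v}$.
\end{proof}

\begin{remark}
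\label{r:credit2}
Iterations in the implicit residual form \eqref{e:rec}, and estimates of
the type \eqref{e:key}, were used in finite dimension by He \cite{He}
for variational inequalities and by He and Yuan \cite{HY} for the
Douglas--Rachford algorithm. These are the closest antecedents of our
argument. The cancellation of $\scal{Lx}{v}$ in \eqref{e:mono} is the
principle behind the monotone+skew model of Brice\~no-Arias and
Combettes \cite{BAC}. In fact, set $S(x,v)=(L^*v,-Lx)$. Changing the
sign of their second components turns $M$ into $\Id+S$ and $F$ into
$\Id-J_{A\times B^{-1}}\circ(\Id-S)$. Thus \eqref{e:rec} also shows that
\eqref{e:alg} produces the same pairs $(x_n,v_n)$ as the
Douglas--Rachford scheme of \cite[Remark~2.9]{BAC}, run with unit step
size, exact $J_S$, and errors $(a_n,-b_n)$. The proof does not use this
identification.
\end{remark}

\begin{remark}
By \eqref{e:sum}, one may compute $t_n$ as $x_n-w_n$. One application of
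$Q$ per iteration is therefore enough, and $r_n$ and $s_n$ need not be
formed.
\end{remark}

\section{Convergence of the alternative method}
\label{sec:4}

A second algorithm, based on $R=(\Id+LL^*)^{-1}$, is given in
\cite[Theorem~4.1]{AACS}. It yields to the same subtraction. We denote
its auxiliary vectors, which lie in $\GG$, by $t'_n$ and $w'_n$.

\begin{corollary}
In Theorem~\ref{t:1}, replace the last three rows of \eqref{e:alg} by
\begin{equation}
\label{e:alg2}
\left\lfloor
\begin{array}{ll}
t'_n=R(Lr_n-s_n),& w'_n=R(Lp_n-q_n),\\
x_{n+1}=x_n+\lambda_n(L^*t'_n-r_n),\quad&
y_{n+1}=y_n-\lambda_n(t'_n+s_n),\\
u_{n+1}=u_n-\lambda_nL^*w'_n,& v_{n+1}=v_n+\lambda_nw'_n.
\end{array}
\right.
\end{equation}
Then the sequence $(x_n,y_n,u_n,v_n)_{n\in\NN}$ is unchanged. In
particular, \ref{t:i}--\ref{t:iv} remain valid, where
$t_n=Q(r_n+L^*s_n)$ and $w_n=Q(p_n+L^*q_n)$.
\end{corollary}

\begin{proof}
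The definition of $t'_n$ says that $L(L^*t'_n-r_n)=-(t'_n+s_n)$. Hence
$y_n=Lx_n$ and $u_n=-L^*v_n$ by induction, \eqref{e:dict} holds, and
$t'_n+w'_n=R(L(x_n+u_n)-y_n-v_n)=-v_n$. Subtracting the last row of
\eqref{e:alg2} from the row above it gives
\begin{equation}
M\xx_{n+1}=M\xx_n-\lambda_n(r_n-u_n,\,s_n-v_n)
=M\xx_n-\lambda_n(F\xx_n-\ee_n).
\end{equation}
Since $M$ is injective, this recursion determines $(\xx_n)_{n\in\NN}$
from $\xx_0$.
\end{proof}

\section{Concluding remarks}
\label{sec:5}

The partial inverse proof and the Douglas--Rachford proof both quote a
convergence theorem whose own proof is the argument of
Section~\ref{sec:2}. A fair comparison therefore concerns what each of
them needs in addition. Both need the projector onto the graph of $L$,
the resolvent of $A\times B$, and a way back from the limit of an
auxiliary sequence to a primal-dual solution. The first also needs the
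maximal monotonicity, the zeros, and the resolvent of the partial
inverse. The second also needs the nonexpansiveness of two reflections
and a description of the fixed points of their composition. Here, this
material is replaced by the identity \eqref{e:sum} and by
Lemma~\ref{l:1}, whose proof consists in expanding scalar products. The
sequence under study is $(x_n,v_n)_{n\in\NN}$ itself, the errors enter
unchanged, and the equation $F(x,v)=0$ is the Kuhn--Tucker system.
Finally, the applications in \cite[Corollaries~3.5, 3.7, and~4.3]{AACS}
are specializations of the two algorithms treated above, so they too are
independent of the theory of partial inverses.

\end{document}
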